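# Bayesian nonparametric hierarchies of arbitrary depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical processes offer a tractable way out of the Gibbs–type family, but the growth of their number of clusters is known mainly for two levels and under regular variation. We show that, for a chain of homogeneous normalized random measures of any depth, the number of clusters follows the composition of the Laplace exponents of the levels, simultaneously for all sample sizes. The error bound depends only on the probability that two observations coincide, and is informative when that probability is small. For given sample sizes a similar bound holds on every finite tree, with an additional exponentially small term for each node. For Dirichlet and Pitman–Yor levels with non–negative concentration, that term is absent and the constant is explicit.

Since depth does not enter the bounds, we can pass to infinitely many levels. We obtain a necessary and sufficient condition for an infinite chain to retain infinitely many species. For Dirichlet levels whose total masses at least double at each step towards the data, the threshold is a tower of exponentials. Finally, the non–degenerate limits of chains of individually negligible normalized random measures are exactly the marginals of time–inhomogeneous $\Lambda$–coalescents. For these coalescents, in the absence of total mergers, we determine when and how fast they come down from infinity.

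*Keywords:* Bayesian Nonparametrics; coalescent; completely random measure; hierarchical process; number of clusters; species sampling

## 1 Introduction

A discrete nonparametric prior is largely judged by the way it groups observations into clusters, or species. For Gibbs–type priors this is well understood (De Blasi *et al.*, 2015), at the price of a prediction rule in which the chance of a new species ignores the observed frequencies. Camerlenghi *et al.* (2018) lifted this restriction by using one discrete random probability measure as the base measure of another, in the manner of Teh *et al.* (2006). The construction can be iterated:

$$X_i\mid\tilde p_1\overset{\rm iid}{\sim}\tilde p_1,\qquad \tilde p_\ell\mid\tilde p_{\ell+1}\sim{\rm NRMI}(\psi_\ell;\tilde p_{\ell+1}),\quad \ell=1,\dots,L,\qquad \tilde p_{L+1}=P_0 .\tag{1}$$

Here $P_0$ is non–atomic, and ${\rm NRMI}(\psi;P)$ is the homogeneous normalized random measure with Laplace exponent $\psi$ and base measure $P$. Deep hierarchies arranged on trees are used, for instance, in language modeling (Wood *et al.*, 2011).

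This paper asks how such priors cluster the data when $L$ is arbitrary, and what becomes of them as $L\to\infty$. Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$. The usual approach applies a limit theorem for $K_n$ at each level in turn. It needs a fixed depth and a diverging number of clusters at every level, and each normalization contributes a further random factor.

Our main result is free of these restrictions. Scale each exponent so that $\psi_\ell(1)=1$, which does not alter the prior, and put $\Psi=\psi_L\circ\dots\circ\psi_1$. Then, for $0<\eta\le1$,

$$\mathbb P\Big[\sup_{n\ge1}\Big|\log\frac{K_n}{\Psi(n)}\Big|>\eta\Big]\le \frac{C}{\eta^4}\,\mathbb P[X_1=X_2],\tag{2}$$

where $C$ is an absolute constant. It depends neither on the depth nor on the Lévy intensities. The inequality therefore survives passage to infinite depth, where it decides whether the prior still generates infinitely many species.

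For two levels, the almost sure growth of $K_n$ was obtained by Camerlenghi *et al.* (2018, 2019) and Bassetti *et al.* (2020) under regular variation at the root. See Teh & Jordan (2010) for the Dirichlet case, and Feng & Paguyo (2026) and Yao (2026) for finer limit theorems on Pitman–Yor hierarchies. Compositions of Laplace exponents arise exactly when subordinators are composed before normalizing (Bertoin & Le Gall, 2000; James, 2025). In (1), by contrast, one normalizes at every level.

The closest probabilistic work concerns time–homogeneous coalescents. Schweinsberg (2000a) determined which $\Lambda$–coalescents come down from infinity, and Bertoin & Le Gall (2006) expressed his condition through a branching mechanism. Berestycki *et al.* (2010) found the speed. Limic (2010) extended it to simultaneous mergers under a regularity condition; see also Herriger & Möhle (2012). We borrow from Berestycki *et al.* (2010) the idea of viewing the logarithm of the number of blocks as a contracting deterministic motion perturbed by a martingale. Our results extend the criterion and the speed to arbitrary time dependence. They also give a random speed for simultaneous mergers without any regularity condition.

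Section 2 fixes the notation. Section 3 treats finite hierarchies, including the multi–sample case. Section 4 deals with infinite chains and Section 5 with limits of chains of negligible levels. A numerical illustration is given in Section 6. All proofs are in the Appendix.

## 2 Discrete random measures and their hierarchies

### 2.1 Levels

A *level* is a random sequence of weights $w_i\ge0$, $i\ge1$, with $w_0:=1-\sum_{i\ge1}w_i\ge0$. It turns a base measure $P$ into
$$\sum_{i\ge1}w_i\delta_{Z_i}+w_0P,$$
where the $Z_i$ are iid from $P$ and independent of the weights. Sums over $i$ run over $i\ge1$ from now on.

In restaurant terms, given the weights, each customer independently joins table $i$ with probability $w_i$, or takes a private table with probability $w_0$. Each occupied table then draws a label from $P$. Let $K(x)$ be the number of tables occupied by the first $x$ customers. The *tie probability* of the level is $\mathbb E\sum_iw_i^2$.

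Let $\{s_i\}$ be a Poisson process on $(0,\infty)$ whose intensity satisfies $\int\min(1,s)\rho({\rm d}s)<\infty$, and let $b\ge0$. Assume that $b>0$ or that $\rho$ is infinite. The total mass $T=b+\sum_is_i$ has Laplace exponent
$$\psi(u)=bu+\int(1-e^{-us})\,\rho({\rm d}s).$$
The weights $w_i=s_i/T$ define an *NRMI level* (Regazzini *et al.*, 2003). A common rescaling of $b$ and the jumps leaves them unchanged, and we choose the scale for which $\psi(1)=1$. The Dirichlet process with total mass $c$ then has $\psi(u)=c\log\{1+u(e^{1/c}-1)\}$ and tie probability $1/(1+c)$.

For a Pitman–Yor level ${\rm PY}(\sigma,\theta)$, customer $x+1$ opens a new table with conditional probability $(\theta+\sigma K(x))/(\theta+x)$, for $x\ge1$ (Pitman, 2006). The tie probability is $(1-\sigma)/(1+\theta)$.

### 2.2 Trees and chains

Attach independent levels to the nodes $v$ of a finite rooted tree. The measure $\tilde p_v$ has that of its parent as base measure, and the root has base measure $P_0$. A sample of size $n_v\ge0$ is drawn from each $\tilde p_v$. Nodes with no observation in their subtree are discarded.

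The tables of a child are customers of its parent. Hence the number of tables at $v$ is
$$N_v=K^v\Big(n_v+\sum_{u\text{ child of }v}N_u\Big),\tag{3}$$
and the number $K$ of distinct values in the pooled data is $N_{\rm root}$.

Let $\tau_v$ be the tie probability of level $v$. Two draws from $\tilde p_v$ coincide with probability $1-\prod(1-\tau_u)$, the product running over $v$ and its ancestors. We write $\tau$ for the largest of these probabilities. If $\tau\le1/2$, the sum of the $\tau_u$ along any path to the root is at most $2\tau$.

A *chain* is the single–sample case, with levels numbered from the data upwards as in (1). Here $\tau=\mathbb P[X_1=X_2]$. Listing tables in order of appearance, we may take, jointly in $n$,
$$N_0(n)=n,\qquad N_\ell(n)=K^\ell(N_{\ell-1}(n)),\qquad K_n=N_L(n).$$

## 3 Hierarchies of finite depth

### 3.1 Hierarchies of NRMIs

The deterministic counterpart of (3) is
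$$\Psi_v=\psi_v\Big(n_v+\sum_{u\text{ child of }v}\Psi_u\Big),\qquad \Psi=\Psi_{\rm root}.\tag{4}$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for every finite tree of NRMI levels, all sample sizes and all $\eta\in(0,1]$,*
$$\mathbb P\big[\,|K/\Psi-1|>\eta\,\big]\le \frac{C\tau}{\eta^2}+\sum_ve^{-c/\tau_v}.$$

**Remark 1.** The order $\sqrt\tau$ of the relative error cannot be improved. For one Dirichlet level with total mass $n$, the variable $K_n$ is a sum of independent indicators with mean and variance of order $n$, while $\tau=1/(n+1)$.

Nor can the last term be dropped. Let the root have no jumps. Give each of $d$ leaves $n$ observations, a drift $1/n$ and a Poisson$(\lambda)$ number of jumps of size $1/\lambda$, with $\lambda$ large. Then $\Psi=O(d\lambda)$, whereas the leaves without jumps contribute about $dne^{-\lambda}$ species when $d$ is large.

For chains one can control all levels, or all sample sizes, at once. Write $\Psi_\ell=\psi_\ell\circ\dots\circ\psi_1$ and $\Psi=\Psi_L$. For an arbitrary level with weights $w_{\ell,i}$, define the random functions
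$$\varphi_\ell(u)=w_{\ell,0}\,u+\sum_i(1-e^{-uw_{\ell,i}}),\qquad \Phi_\ell=\varphi_\ell\circ\dots\circ\varphi_1,\qquad\Phi=\Phi_L .$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $L$ and all $\eta\in(0,1]$.*

*(a) Every chain of NRMI levels satisfies*
$$\mathbb P\Big[\max_{\ell\le L}\Big|\log\frac{N_\ell(n)}{\Psi_\ell(n)}\Big|>\eta\Big]\le\frac{C\tau}{\eta^2}\quad\text{for each }n,\tag{5}$$
$$\mathbb P\Big[\sup_{n\ge1}\Big|\log\frac{K_n}{\Psi(n)}\Big|>\eta\Big]\le\frac{C\tau}{\eta^4}.\tag{6}$$

*(b) Every chain of arbitrary levels satisfies (5) and (6) with $\Phi_\ell$ and $\Phi$ in place of $\Psi_\ell$ and $\Psi$.*

**Remark 2.** The function $\Psi$ is itself the exponent of an NRMI level. Since $\Psi'(1)=\prod_\ell\psi_\ell'(1)$, Lemma 3 in the Appendix shows that this level has tie probability $O(\tau)$. Thus, when $\tau$ is small, a chain of any depth and a single explicit NRMI have nearly the same curve $n\mapsto K_n$.

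There is also a predictive consequence. Apply Doob's maximal inequality to the posterior probabilities of the event in (6). Outside a set of data sequences of prior probability at most $C\tau/(\varepsilon\eta^4)$, every successive posterior gives probability at least $1-\varepsilon$ to the whole curve staying within a factor $e^{\pm\eta}$ of $\Psi$.

### 3.2 Hierarchies of Pitman–Yor processes

For a ${\rm PY}(\sigma,\theta)$ level, let $\psi$ denote instead the linear interpolation of the means $m_x=\mathbb EK(x)$. These satisfy
$$m_0=0,\qquad m_1=1,\qquad m_{x+1}=m_x+\frac{\theta+\sigma m_x}{\theta+x}\quad(x\ge1).$$

**Theorem 3.** *Consider a finite tree of ${\rm PY}(\sigma_v,\theta_v)$ levels with $0\le\sigma_v<1$, $\theta_v\ge0$ and $\sigma_v+\theta_v>0$. With $\Psi$ as in (4), for all sample sizes,*
$$\mathbb E\,(K/\Psi-1)^2\le(1-\tau)^{-2}-1 .$$

This includes hierarchical Dirichlet processes of any depth, with any number of groups and unbalanced samples.

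## 4 Infinitely deep hierarchies

Index independent levels by a countable totally ordered set $I$, smaller indices being closer to the data. If $\sum_\ell\tau_\ell=\infty$, the tie probability of finite subchains tends to one, so their limit has a single species. Assume therefore that $\sum_\ell\tau_\ell<\infty$.

For each $n$, almost surely only finitely many levels seat two of their first $n$ customers together. Hence the partition of $\{1,\dots,n\}$ produced by a finite subchain $F$ is eventually constant as $F\uparrow I$. This defines an exchangeable partition of $\mathbb N$, and hence a species sampling prior (Pitman, 2006).

Inserting a level decreases $\Psi$ on $[1,\infty)$ and $\Phi$ on $(0,\infty)$. We define both functions for $I$ as the corresponding monotone limits. The same definitions apply to initial segments of $I$.

**Theorem 4.** *If $\sum_{\ell\in I}\tau_\ell<\infty$, then Theorem 2 remains valid, with a supremum over initial segments in (5). Moreover:*

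*(a) For NRMI levels, $\sup_n|\log(K_n/\Psi(n))|<\infty$ almost surely. In particular, the number of species $\lim_nK_n$ is almost surely finite if $\Psi$ is bounded, and almost surely infinite otherwise.*

*(b) For arbitrary levels, $\sup_n|\log(K_n/\Phi(n))|<\infty$ almost surely, and $K_n/\Phi(n)\to1$ almost surely on the event that $\Phi$ is unbounded.*

For a single level, (b) is the strong law of Karlin (1967).

The most natural infinite chain is grown from the root. Let $\tilde p^{(0)}=P_0$, and let $\tilde p^{(j)}$ be an NRMI without drift whose base measure is $\tilde p^{(j-1)}$. Given $\tilde p^{(1)}$, the mass of each of its atoms is a bounded martingale in $j$. Hence $\tilde p^{(j)}$ converges in total variation to a discrete $\tilde p^{(\infty)}$, which generates the partition above. Put ${\rm tow}(0)=1$ and ${\rm tow}(j+1)=\exp\{{\rm tow}(j)\}$.

**Corollary 1.** *Let $c_1>0$ and $c_{j+1}\ge2c_j$ for all $j$. In each of the following cases, $\tilde p^{(\infty)}$ almost surely has finitely many atoms if the stated condition holds, and almost surely has infinitely many otherwise.*

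*(a) Level $j$ is Dirichlet with total mass $c_j$. The condition is that $c_j\le{\rm tow}(j+m)$ for some $m$ and all $j$.*

*(b) Level $j$ is normalized generalized gamma, with exponent $(c_j/\sigma)\{(1+u/c_j)^\sigma-1\}$ before rescaling and a fixed $\sigma\in(0,1)$. The condition is $\sum_j\sigma^j\log c_j<\infty$.*

**Example 1.** With Dirichlet levels and $c_j=2^j$, every $\tilde p^{(j)}$, $j\ge1$, has infinitely many atoms, but the limit has finitely many. Now arrange the same levels in the opposite order, with $c_1$ next to the data. The first $j$ exponents are unbounded, and the composition of the remaining ones tends to the identity as $j\to\infty$. So $\Psi$ is unbounded and there are infinitely many species. No criterion that ignores the order of the levels can therefore exist.

Theorem 4 also applies to exchangeable coalescents without a Kingman component. Such a process is built from a Poisson process of times and weight sequences with intensity ${\rm d}t\,\nu({\rm d}w)$, where $\int\sum_iw_i^2\,\nu({\rm d}w)<\infty$ (Schweinsberg, 2000b; Bertoin, 2006). Given the Poisson points, its state at time $t$ is the partition generated by the chain of points in $(0,t]$. Let $\Phi_t$ be the corresponding composition and $B_t$ the number of blocks.

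**Corollary 2.** *For every such coalescent and every $t>0$, the events $\{B_t<\infty\}$ and $\{\Phi_t(\infty)<\infty\}$ coincide almost surely. If $B_t<\infty$ almost surely for all $t>0$, then $B_t/\Phi_t(\infty)\to1$ almost surely as $t\downarrow0$.*

## 5 Limits of chains with negligible levels

Let $(\Lambda_t)_{0\le t\le t_*}$, with $t_*<\infty$, be a measurable family of measures on $[0,1]$ of mass at most one. The *inhomogeneous $\Lambda$–coalescent* starts from singletons. When $k$ blocks are present at time $t$, each set of $j\ge2$ of them merges at rate
$$\int y^{j-2}(1-y)^{k-j}\,\Lambda_t({\rm d}y).\tag{7}$$
Constant families give the $\Lambda$–coalescents of Pitman (1999) and Sagitov (1999). Convergence of exchangeable partitions means convergence in law of their restrictions to each $\{1,\dots,n\}$.

**Theorem 5.** *Consider an exchangeable partition that is not almost surely a single block. It is a limit of partitions generated by finite chains of NRMI levels with $\max_\ell\tau_\ell\to0$ if and only if it has the law of an inhomogeneous $\Lambda$–coalescent at its terminal time. The levels within each chain can be taken identically distributed if and only if $\Lambda_t$ can be taken constant.*

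The passage to the limit follows the pattern of Möhle & Sagitov (2001). The specific point is that negligible NRMI levels never produce simultaneous mergers in the limit, whatever their Lévy intensities.

Composition of exponents is now replaced by the equation
$$\partial_t\Psi_t(u)=-g_t(\Psi_t(u)),\qquad\Psi_0(u)=u,\qquad g_t(x)=\int\frac{e^{-xy}-1+xy}{y^2}\,\Lambda_t({\rm d}y),\tag{8}$$
where the integrand equals $x^2/2$ at $y=0$. Let $N_t(n)$ count the blocks that meet $\{1,\dots,n\}$ at time $t$. Put $K_n=N_{t_*}(n)$, $\Psi=\Psi_{t_*}$ and $\bar\tau=\int_0^{t_*}\Lambda_t([0,1])\,{\rm d}t$.

**Theorem 6.** *Every inhomogeneous $\Lambda$–coalescent satisfies (5) and (6), with $\bar\tau$ in place of $\tau$ and a supremum over $t\le t_*$ in (5). If, in addition, $\Lambda_t(\{1\})=0$ for all $t$, then:*

*(a) $\sup_n|\log(K_n/\Psi(n))|<\infty$ almost surely. Thus the number of blocks at time $t_*$ is almost surely finite if $\Psi(\infty)<\infty$, and almost surely infinite otherwise.*

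*(b) If $\Psi_t(\infty)<\infty$ for all $t>0$, then $N_t(\infty)/\Psi_t(\infty)\to1$ almost surely as $t\downarrow0$.*

**Example 2.** For constant $\Lambda$, one has $\Psi_t(\infty)<\infty$ for $t>0$ exactly when $\int^\infty{\rm d}x/g(x)<\infty$. The criterion in (a) is then that of Schweinsberg (2000a), in the form given by Bertoin & Le Gall (2006). Part (b) is the almost sure speed of Berestycki *et al.* (2010).

## 6 A species sampling illustration

Camerlenghi *et al.* (2018) fit a two–level Pitman–Yor chain to $2586$ tomato flower sequence tags displaying $1825$ distinct genes. Their posterior means are $(\sigma,\theta)=(0.6155,1179.7)$ next to the data and $(0.9128,520.8)$ at the root.

At these values $\tau\approx4.9\times10^{-4}$. By Theorem 3, the prior root mean square of $K_n/\Psi(n)-1$ is below $3.2\%$ for every $n$. Recursion (4) gives $\Psi(2586)\approx1836$ and $\Psi(5172)-\Psi(2586)\approx1268$. Their simulation–based prediction of the number of new genes on doubling the sample is $1259.82$. The comparison is only illustrative, since that prediction conditions on the data and averages over the parameters.

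## 7 Concluding remarks

For chains of NRMIs, the tie probability controls the accuracy of the composed Laplace exponent at every depth. This gives a direct way to calibrate a deep prior, and it determines when infinite depth leaves infinitely many species.

The bounds concern the joint law of the model with fixed hyperparameters. Hyperpriors can be handled by conditioning, but posterior behavior at atypical data is not addressed. For general levels, the criterion involves the random function $\Phi$ and is not a deterministic integral test. We have not optimized the constants or the power of $\eta$ in (6).

## A Appendix

### A.1 Auxiliary results

The letters $C,c$ denote positive absolute constants that may change from line to line. Call a positive function $f$ *regular* if $f(u)$ is non–decreasing and $f(u)/u$ is non–increasing. All the functions $\psi$ and $\varphi$ above are regular, as are their compositions and positive pointwise limits.

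**Lemma 1.** *Let the $f_\ell$ be regular, $y_\ell=f_\ell(y_{\ell-1})$ and $z_\ell=f_\ell(z_{\ell-1})e^{\zeta_\ell}$, with $z_0=y_0$. Then*
$$|\log(z_\ell/y_\ell)|\le\max_{1\le j\le\ell}|\zeta_j+\dots+\zeta_\ell|.$$

*Proof.* By regularity, $d_\ell=\log(z_\ell/y_\ell)$ satisfies $d_\ell=a_\ell d_{\ell-1}+\zeta_\ell$ for some $a_\ell\in[0,1]$. By induction, $d_\ell$ is a convex combination of the sums $\zeta_j+\dots+\zeta_\ell$. □

A level is *standard* if $w_i=s_i/T$, where $T=b+\sum_is_i>0$, the constant $b$ is non–negative, and $\{s_i\}$ is either Poisson or deterministic, with mean measure $\rho$ satisfying
$$b+\int s\,\rho({\rm d}s)=1,\qquad q:=\int s^2\rho({\rm d}s)<\infty .$$
In both cases ${\rm Var}\sum_if(s_i)\le\int f^2{\rm d}\rho$. For a standard level we do not impose $\psi(1)=1$. We set
$$H(u)=bu+\sum_i(1-e^{-us_i}),\qquad\psi=\mathbb EH,\qquad \chi(u)=u-\psi(u),\qquad\kappa(u)=\frac1{\psi(u)}-\frac1u=\frac{\chi(u)}{u\psi(u)} .$$
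The event $A=\{|T-1|\le1/2\}$ satisfies $\mathbb P[A^c]\le4q$, so the tie probability is at most $8q$. Moreover,
$$0\le\kappa(u)\le q,\qquad\kappa(u')\le a^2\kappa(u)\quad\text{if }1/a\le u'/u\le a,\tag{9}$$
$$\int\min(1,us)^2\rho({\rm d}s)\le C\min\{\psi(u),\chi(u)\}\le2C\psi(u)^2\kappa(u).\tag{10}$$

For the first part of (9), use $(1-e^{-z})/z\ge1/(1+z)$. Jensen's inequality for the probability measure $b\delta_0+s\rho({\rm d}s)$, whose mean is $q$, gives $\psi(u)/u\ge1/(1+uq)$. The second part holds because $\psi$ is regular, $\chi(u)=\int(e^{-us}-1+us)\rho({\rm d}s)$ is non–decreasing and $\chi(u)/u^2$ is non–increasing. In (10), the first inequality follows by comparing integrands, and the second from $\psi(u)+\chi(u)=u$.

**Lemma 2.** *For a standard level and an integer $x\ge1$, the variable $W=\{K(x)/\psi(x/T)-1\}\mathbb 1_A$ satisfies*
$$\mathbb EW^2\le C\kappa(x),\qquad|\mathbb EW|\le C\sqrt{q\,\kappa(x)} .$$

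*Proof.* Let $\bar K$ be the conditional mean of $K(x)$ given the jumps. Put $R=\bar K-H(x/T)$ and $F=H/\psi-1$. On $A$ we have $x/T\in[x/2,2x]$, hence $\psi(x/T)\ge\psi(x)/2$, and
$$W=\frac{R}{\psi(x/T)}+\frac{K(x)-\bar K}{\psi(x/T)}+F(x/T).$$

*First term.* We have $R=\sum_i\{e^{-xw_i}-(1-w_i)^x\}$, and each summand lies between $0$ and $2xw_i^2e^{-xw_i}$. Hence $0\le R\le1$, and $R\le(8/x)\sum_i\min(1,xs_i)^2$ on $A$. By (10),
$$\mathbb E[R^2;A]\le\mathbb E[R;A]\le C\min\{\psi(x),\chi(x)\}/x .$$
So the first term has mean and second moment at most $C\kappa(x)\le C\sqrt{q\kappa(x)}$.

*Second term.* It has conditional mean zero. The Efron–Stein inequality states that ${\rm Var}\,Z\le\sum_j\mathbb E(Z-Z_j)^2$ when $Z$ is a function of independent variables and $Z_j$ does not involve the $j$–th one (Boucheron *et al.*, 2013, Theorem 3.1).

Removing a customer lowers $K(x)$ by one if she sits alone, and otherwise lowers $x-K(x)$ by one. At most $K(x)$ customers sit alone, and at most $2\{x-K(x)\}$ do not. So the conditional variance of $K(x)$ is at most $\min\{\bar K,2(x-\bar K)\}$. On $A$,
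$$\bar K\le H(2x)+R,\qquad x-\bar K\le\sum_i(e^{-2xs_i}-1+2xs_i).$$
Taking expectations gives $\mathbb E[(K(x)-\bar K)^2;A]\le C\min\{\psi(x),\chi(x)\}$, and (10) applies.

*Third term.* For $j=0,1,2$, the variance of $u^jH^{(j)}(u)$ is at most $C\int\min(1,us)^2\rho({\rm d}s)$, while $|u^j\psi^{(j)}(u)|\le2\psi(u)$. By (9) and (10),
$$\mathbb E\{u^jF^{(j)}(u)\}^2\le C\kappa(x),\qquad x/2\le u\le2x .\tag{11}$$
Let $S=x\sup_{[x/2,2x]}|F'|$. Since $S\le x|F'(x)|+x\int_{x/2}^{2x}|F''|$, we get $\mathbb ES^2\le C\kappa(x)$. Now
$$|F(x/T)\mathbb 1_A-F(x)|\le|F(x)|\mathbb 1_{A^c}+2S|T-1|\mathbb 1_A .$$
Both required bounds follow from $\mathbb EF(x)=0$, ${\rm Var}\,T\le q$ and the Cauchy–Schwarz inequality. □

**Lemma 3.** *Consider an NRMI level with $\psi(1)=1$ and tie probability $\tau_0$, and let $\omega=\int\min(1,s)^2\rho({\rm d}s)$. Then $\omega$, $1-\psi'(1)$ and $\tau_0$ are comparable up to absolute constants.*

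*If $\omega\le1/2$, deleting the jumps larger than one and rescaling gives a standard level, marked by a star. Its weights agree with the original ones with probability at least $1-\omega$, and*
$$q^*\le4\omega,\qquad\sup_{u\ge1}|\log\{\psi^*(u)/\psi(u)\}|\le C\omega,\qquad\mathbb P[T^*<1/2]\le e^{-1/(32\omega)} .$$

*Proof.* The quantity $1-\psi'(1)=\int\{1-(1+s)e^{-s}\}\rho({\rm d}s)$ is comparable to $\omega$. By the Mecke formula,
$$\tau_0=\int_0^\infty ue^{-\psi(u)}\int s^2e^{-us}\rho({\rm d}s)\,{\rm d}u\ \ge\ e^{-1}\{1-\psi'(1)\},$$
where we kept only $u\le1$.

Let $\omega\le1/2$. Since $\rho((1,\infty))\le\omega$, the exponent $\psi^\circ$ after deletion satisfies $0\le\psi-\psi^\circ\le\omega$. The mean $a$ of the remaining mass satisfies $0\le a-\psi^\circ(1)\le\omega/2$, so $|a-1|\le\omega$. Taking $\psi^*(u)=\psi^\circ(u/a)$ gives the first two bounds.

The third follows from $\mathbb Ee^{-uT^*}\le e^{-u+2\omega u^2}$ and Markov's inequality at $u=1/(8\omega)$. Finally $\tau_0\le\omega+8q^*$. The bound $\tau_0\le C\omega$ is trivial when $\omega>1/2$. □

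**Lemma 4.** *For any exchangeable partition with tie probability $\tau$, any $N\ge2$ and any $\varepsilon\in(0,1/4]$,*
$$\mathbb P\big[K_N\ge(1-\varepsilon)N,\ K_n<(1-4\varepsilon)n\text{ for some }n\le N\big]\le C\tau/\varepsilon^3 .$$

*Proof.* Condition on the block sizes in $\{1,\dots,N\}$, and call an index repeated if its block is not a singleton. If $K_N\ge(1-\varepsilon)N$, at most $2\varepsilon N$ indices are repeated. If $K_n<(1-4\varepsilon)n$, then two of the first $n$ indices are tied and more than $4\varepsilon n$ of them are repeated.

Given that a specified pair is tied, the number $B$ of repeated indices among the other $n-2$ is hypergeometric, with success proportion at most $2\varepsilon$. Expectations of convex functions of $B$ are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb E2^B\le e^{2\varepsilon n}$ and $\mathbb P[B>4\varepsilon n-2]\le4e^{-\varepsilon n/2}$. Summing over pairs and over $n$, and removing the conditioning, gives the bound $2\tau\sum_nn^2e^{-\varepsilon n/2}$. □

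### A.2 Proof of Theorem 1

We may assume that $\tau$ is smaller than a suitable absolute constant. Modify each level on the event $\{T^*<1/2\}$ of Lemma 3, replacing its weights there by a single unit weight. This changes the hierarchy with probability at most $\sum_ve^{-c/\tau_v}$.

We claim that, for the modified level and every integer $x\ge1$, the variable $U(x)=K^v(x)/\psi_v(x)-1$ satisfies
$$|\mathbb EU(x)|\le C\tau_v,\qquad\mathbb EU(x)^2\le C\tau_v.\tag{12}$$

Let $J$ be the number of deleted jumps. It is independent of the starred level. On $E=A^*\cap\{J=0\}$ we have $1+U(x)=(1+W^*)(1+Y)$, with $W^*$ as in Lemma 2 and
$$Y=\frac{\psi^*(x/T^*)}{\psi_v(x)}-1=-\beta(T^*-1)+O\{(T^*-1)^2+\tau_v\}.$$
Here $\beta=x\psi^{*\prime}(x)/\psi^*(x)\in[0,1]$, and we used Taylor's formula and Lemma 3. Thus $Y$ is bounded on $A^*$, and $\mathbb E[Y;A^*]$ and $\mathbb E[Y^2;A^*]$ are $O(\tau_v)$. By Lemma 2 and the Cauchy–Schwarz inequality, $E$ contributes $O(\tau_v)$ to both expectations in (12).

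Next, $\mathbb P[E^c]\le C\tau_v$. On $\{T^*<1/2\}$ we have $|U(x)|\le1$. On the rest of $E^c$, the conditional second moment of $K^v(x)$ is at most $2\bar K^2$, and
$$\bar K\le H^*(2x)+J+1\le C\psi_v(x)\{1+|F^*(2x)|+J\}.$$
By (11) and $\mathbb EJ^2\le C\tau_v$, this part also contributes $O(\tau_v)$. This proves (12).

Now put $d_v=\mathbb E(N_v/\Psi_v-1)^2$. Let $d$ be the maximum of $d_u$ over the children of $v$, or zero at a leaf. Let $X$ and $y$ be the arguments on the right of (3) and (4).

The variable $X/y-1$ is a convex combination of $0$ and the $N_u/\Psi_u-1$, so its second moment is at most $d$. By regularity, $D=\psi_v(X)/\psi_v(y)-1$ satisfies $|D|\le|X/y-1|$. Moreover,
$$N_v/\Psi_v-1=D+(1+D)\,U(X),\tag{13}$$
and $X$ is independent of level $v$. Squaring and using (12) gives $1+d_v\le(1+C\tau_v)(1+d)$. By induction $d_{\rm root}\le e^{C\tau}-1$, and Chebyshev's inequality completes the proof. □

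### A.3 Proof of Theorem 2

We first prove (5) and (6) for standard levels, with $Q=\sum_\ell q_\ell$ in place of $\tau$. We may assume $0<Q\le1$.

*Step 1: the total masses.* Let $\hat T_\ell=T_\ell$ on $A_\ell$, and $\hat T_\ell=1$ otherwise. The variables $\log\hat T_\ell$ are independent, with mean and second moment $O(q_\ell)$. By Doob's inequality,
$$M:=\max_j\Big|\sum_{\ell\le j}\log\hat T_\ell\Big|\quad\text{satisfies}\quad\mathbb EM^2\le CQ .$$
Hence $\mathcal A_\eta=\{M\le\eta\}\cap\bigcap_\ell A_\ell$ has $\mathbb P[\mathcal A_\eta^c]\le CQ/\eta^2$.

Define $\tilde\Psi_0(u)=u$ and $\tilde\Psi_\ell(u)=\psi_\ell(\tilde\Psi_{\ell-1}(u)/\hat T_\ell)$. Apply Lemma 1, regarding each division as a perturbed identity map. This gives $|\log(\tilde\Psi_\ell(u)/\Psi_\ell(u))|\le2M$ for all $\ell$ and all $u$ simultaneously.

*Step 2: the remaining noise.* Fix $n$, write $N_\ell=N_\ell(n)$, and put $\kappa_\ell=\kappa_\ell(\Psi_{\ell-1}(n))$. These numbers telescope:
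$$\lambda_n:=\sum_\ell\kappa_\ell=\frac1{\Psi(n)}-\frac1n\le\min\Big\{Q,\frac1{\Psi(n)}\Big\}.$$
We claim that
$$\mathbb P\Big[\mathcal A_\eta,\ \max_\ell\Big|\log\frac{N_\ell}{\Psi_\ell(n)}\Big|>3\eta\Big]\le\frac{C\lambda_n}{\eta^2}.\tag{14}$$

Let $W_\ell$ be the variable of Lemma 2 for level $\ell$, evaluated at $x=N_{\ell-1}$. Let $I_\ell$ be the indicator of $|\log(N_{\ell-1}/\Psi_{\ell-1}(n))|\le3$. Put $\zeta_\ell=I_\ell\log(1+W_\ell)$ if $|W_\ell|\le1/2$, and $\zeta_\ell=0$ otherwise. Then $|\zeta_\ell|\le2I_\ell|W_\ell|$ and $|\zeta_\ell-I_\ell W_\ell|\le2I_\ell W_\ell^2$.

Condition on levels $1,\dots,\ell-1$ and their seatings. By Lemma 2 and (9), $\zeta_\ell$ has conditional mean $O(\sqrt{q_\ell\kappa_\ell})$ and conditional second moment $O(\kappa_\ell)$. The event $I_\ell|W_\ell|>1/2$ has conditional probability $O(\kappa_\ell)$.

Since $\sum_\ell\sqrt{q_\ell\kappa_\ell}\le\sqrt{\lambda_n}$, Doob's inequality gives $\mathbb E\max_j(\sum_{\ell\le j}\zeta_\ell)^2\le C\lambda_n$. So, outside an event of probability $C\lambda_n/\eta^2$, all partial sums of the $\zeta_\ell$ are at most $\eta/2$ in modulus, and $I_\ell|W_\ell|\le1/2$ for all $\ell$.

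Suppose that this holds and that $\mathcal A_\eta$ occurs. If $I_1=\dots=I_\ell=1$, then $N_j=\psi_j(N_{j-1}/\hat T_j)e^{\zeta_j}$ for $j\le\ell$. Lemma 1 gives $|\log(N_\ell/\tilde\Psi_\ell(n))|\le\eta$. By Step 1, $|\log(N_\ell/\Psi_\ell(n))|\le3\eta$, and so $I_{\ell+1}=1$. Since $I_1=1$, induction proves (14). As $\lambda_n\le Q$, inequality (5) follows.

*Step 3: all sample sizes.* We may assume $\eta\le1/32$ and $Q\le\eta/2$. Let $n_0=\lfloor\eta/Q\rfloor$. From $\lambda_n\le Q$ we get $e^{-\eta}n\le\Psi(n)\le n$ for $n\le n_0$.

Let $n_{j+1}$ be the least $n$ with $\Psi(n)\ge e^\eta\Psi(n_j)$. Apply (14) at every $n_j$ and $n_{j+1}-1$. If $n_{j+1}=\infty$, apply it instead to the events $\mathcal A_\eta\cap\{K_n>e^{4\eta}\Psi(n_j)\}$, which increase with $n$. The total exceptional probability is at most
$$\frac C{\eta^2}\sum_j\frac1{\Psi(n_j)}\le\frac C{\eta^3\Psi(n_0)}\le\frac{CQ}{\eta^4}.$$
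On the rest of $\mathcal A_\eta$, monotonicity of $K_n$ gives $|\log(K_n/\Psi(n))|\le4\eta$ for all $n\ge n_0$.

There we also have $K_{n_0}\ge e^{-3\eta}\Psi(n_0)\ge(1-4\eta)n_0$. By Lemma 4, outside a further event of probability $CQ/\eta^3$, we have $(1-16\eta)n\le K_n\le n$ for all $n\le n_0$. The supremum in (6) is then at most $32\eta$. Replacing $\eta$ by $\eta/32$ proves (6) for standard levels.

*Step 4: conclusion.* For (a), we may assume $\tau\le c\eta$ with $c$ small. Replace each level by its starred version. By Lemma 3, the chain changes with probability $O(\tau)$, and $Q=O(\tau)$. Since $\Psi_\ell(n)\ge1$, Lemmas 1 and 3 show that each $\log\Psi_\ell(n)$ changes by $O(\tau)$. This proves (a).

For (b), condition on all the weights. The levels become deterministic and standard, with $T_\ell=1$, $\psi_\ell=\varphi_\ell$ and $q_\ell=\sum_iw_{\ell,i}^2$. Take expectations, using $\mathbb EQ=\sum_\ell\tau_\ell\le2\tau$ when $\tau\le1/2$. □

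### A.4 Proof of Theorem 3

Consider one level. Put $a_j=\theta+\sigma m_j$, $\pi_j=m_{j+1}-m_j$ and $V_j={\rm Var}\,K(j)$. For $j\ge1$, the seating rule gives
$$V_{j+1}=\Big(1+\frac{2\sigma}{\theta+j}\Big)V_j+\pi_j(1-\pi_j),\qquad a_{j+1}=\Big(1+\frac\sigma{\theta+j}\Big)a_j .$$
Hence $V_x/a_x^2\le\sum_{j=1}^{x-1}\pi_j(1-\pi_j)/a_{j+1}^2$.

We also have $\pi_0=1$ and $\pi_i-\pi_{i+1}=(1-\sigma)\pi_i/(\theta+i+1)$. Thus $\psi$ is concave. Since $a_{i+1}\le\theta+i+1$, it follows that
$$1-\pi_j\le(1-\sigma)\sum_{i=0}^{j-1}\frac{\pi_i}{a_{i+1}}.$$

Let $r=m_x/a_x$, so that $r\ge1/a_1$. For $1\le k\le x$,
$$\sum_{j=k}^{x-1}\frac{\pi_j}{a_{j+1}^2}\le\sum_{j=k}^{x-1}\frac{\pi_j}{a_ja_{j+1}}=\frac{m_x-m_k}{a_ka_x}\le\frac r{a_k}.$$
Exchanging the order of summation and using this bound twice,
$$\frac{V_x}{a_x^2}\le(1-\sigma)\,r\sum_{i=0}^{x-2}\frac{\pi_i}{a_{i+1}^2}\le(1-\sigma)\,r\Big(\frac1{a_1^2}+\frac r{a_1}\Big)\le\frac{2(1-\sigma)}{\theta+\sigma}\,r^2 .$$
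In the notation of A.2, this says that $\mathbb EU(x)=0$ and $\mathbb EU(x)^2\le2\tau_v/(1-\tau_v)$.

By Jensen's inequality and induction, $\mathbb EN_v\le\Psi_v$ and $\mathbb ED\le0$. Hence $\mathbb E(1+D)^2\le1+d$, and (13) yields
$$1+d_v\le\frac{1+\tau_v}{1-\tau_v}\,(1+d)\le\frac{1+d}{(1-\tau_v)^2}.$$
Induction up the tree completes the proof. □

### A.5 Proof of Theorem 4

Inequalities (5) and (6) pass to the limit $F\uparrow I$ by Fatou's lemma. Almost surely $\sum_\ell q_\ell<\infty$, where $q_\ell=\sum_iw_{\ell,i}^2$. By (9), $\Phi$ is then positive.

*Convergence in (b).* Condition on the weights and suppose that $\Phi$ is unbounded. Since each $q_\ell\le1$, we can split $I$ into finitely many consecutive intervals, each with $\sum q_\ell\le1$. Both $K_n$ and $\Phi$ are compositions of their counterparts for these intervals, and each factor of $\Phi$ is unbounded. By regularity it suffices to treat one interval.

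On such an interval, (14) and Fatou's lemma give
$$\mathbb P[|\log(K_n/\Phi(n))|>3\eta]\le C/\{\eta^2\Phi(n)\}.$$
These bounds are summable along a grid as in Step 3. The Borel–Cantelli lemma and monotonicity give $\limsup_n|\log(K_n/\Phi(n))|\le4\eta$ almost surely, for every $\eta$.

*One level.* We have $\sup_x|\log(K(x)/\varphi(x))|<\infty$ almost surely. This follows from the above if $\varphi$ is unbounded, and otherwise there are only finitely many tables.

For an NRMI level, let customers arrive at table $i$ at rate $s_i$, and at private tables at rate $b$. By the marking theorem, the number of tables occupied by time $u$ is a Poisson process with mean function $\psi$. The $x$–th customer arrives at a time asymptotic to $x/T$. Hence $K(x)/\psi(x/T)\to1$, and regularity gives $\sup_x|\log(K(x)/\psi(x))|<\infty$ almost surely.

*Boundedness in (a) and (b).* Choose a finite $F\subset I$ with $\sum_{\ell\notin F}\tau_\ell\le\varepsilon$. Its complement consists of finitely many intervals. Apply (6) with $\eta=1$ to each of them. With probability at least $1-C\varepsilon$, all their logarithmic errors are bounded. So are those of the levels in $F$, and Lemma 1 bounds the error of the composition. Let $\varepsilon\downarrow0$. □

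### A.6 Proof of Corollary 1

Let $f_j(u)=c_j\log(1+u/c_j)$ in case (a), and let $f_j$ be the stated exponent in case (b). These define standard levels with $q_j\le1/c_j$, so the tie probabilities are summable.

We have $\psi_j(u)=f_j(a_ju)$ with $a_j\ge1$. By (9), $a_j\le1/(1-q_j)$ whenever $q_j<1$. By Lemma 1, $\Psi$ is therefore bounded if and only if the decreasing limit $f=\lim_jf_1\circ\dots\circ f_j$ is bounded.

For $x_0>0$, define the increasing orbit $x_j=f_j^{-1}(x_{j-1})$. If it is unbounded, then $f\le x_0$. If it is bounded by $u$, then $f(u)\ge x_0$. By Theorem 4, there are finitely many atoms exactly when some orbit is unbounded.

By (9), $1/x_j\ge1/x_{j-1}-1/c_j$. Since $\sum_{i\ge j}1/c_i\le2/c_j$,
$$\text{an orbit is bounded if }x_{j-1}<c_j/2\text{ for some }j.\tag{15}$$

(a) Here $x_j=c_j(e^{x_{j-1}/c_j}-1)$, which decreases as $c_j$ increases. Suppose that $c_j\le{\rm tow}(j+m)$ for all $j$, where we may take $m\ge1$. Write $t={\rm tow}(j+m)\ge3$. If $x_{j-1}\ge t^3$, then
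$$x_j\ge t(e^{t^2}-1)\ge e^{3t}={\rm tow}(j+m+1)^3 .$$
So a large $x_0$ has an unbounded orbit.

Conversely, $x_j\le c_1e^{x_{j-1}/c_1}$, and $c_1e^{\sqrt t/c_1}\le e^{t/2}$ for large $t$. Hence every orbit satisfies $x_{j-1}\le{\rm tow}(j+m)^{1/2}$ for some large $m$ and all $j$. If the condition fails, then $c_j>{\rm tow}(j+m)$ for some $j$, and (15) applies.

(b) Put $z_j=x_{j-1}/c_j$, so that $x_j=c_j\{(1+\sigma z_j)^{1/\sigma}-1\}$. This is always at least $c_j(\sigma z_j)^{1/\sigma}$, and it is at most $c_j(3z_j)^{1/\sigma}$ when $z_j\ge1/2$. Therefore
$$\sigma^j\log x_j=\sigma^{j-1}\{\log x_{j-1}-(1-\sigma)\log c_j+r_j\},$$
where $r_j\ge\log\sigma$ always, and $r_j\le\log3$ when $z_j\ge1/2$.

If the series converges, a large $x_0$ gives $\sigma^j\log x_j\ge1$ for all $j$, so its orbit is unbounded. If the series diverges and $z_j\ge1/2$ for all $j$, then $\sigma^j\log x_j\to-\infty$, contradicting $x_j\ge x_0$. So (15) applies to every orbit. □

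### A.7 Proof of Corollary 2

Condition on the Poisson points. The first assertion is Theorem 4(b).

For the second, use (5) in its form for $\Phi$ and initial segments, average over the Poisson points, and let $n\to\infty$. By Fatou's lemma,
$$\mathbb P\Big[\sup_{0<r\le t}\Big|\log\frac{B_r}{\Phi_r(\infty)}\Big|>\eta\Big]\le\frac{Ct}{\eta^2}\int\sum_iw_i^2\,\nu({\rm d}w).$$
The supremum is monotone in $t$, so it tends to zero almost surely as $t\downarrow0$. □

### A.8 Proof of Theorem 5

Fix $n$, and let $\mathsf G(\Lambda)$ be the generator with rates (7) on partitions of $\{1,\dots,n\}$. Implied constants may now depend on $n$.

*Necessity.* Consider an NRMI level with small $\tau_\ell$. On $\{T\ge1/4\}$ we have $w_i\le4\min(1,s_i)$, while $\{T<1/4\}\subset\{T^*<1/2\}$. By Lemma 3 and the Mecke formula,
$$\mathbb E\sum_{i\ne j}w_i^2w_j^2\le256\,\omega^2+e^{-1/(32\omega)}\le C\tau_\ell^2 .$$
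So the probability that two different tables both receive several of the first $n$ customers is $O(\tau_\ell^2)$.

The measure $\Lambda^\ell=\mathbb E\sum_iw_i^2\delta_{w_i}$ has mass $\tau_\ell$. A given set of $j\ge2$ out of $k$ customers forms a table with probability $\int y^{j-2}(1-y)^{k-j}\Lambda^\ell({\rm d}y)$. The transition matrix of the level is therefore
$$\mathsf I+\mathsf G(\Lambda^\ell)+O(\tau_\ell^2)=\exp\mathsf G(\Lambda^\ell)+O(\tau_\ell^2).$$
Thus the chain is within $O(\sum_\ell\tau_\ell^2)$, in total variation, of the coalescent that uses $\Lambda^\ell/\tau_\ell$ for a time $\tau_\ell$, for $\ell=1,\dots,L$ in turn.

Since the limit is not a single block, $\sum_\ell\tau_\ell\le-\log(1-\tau)$ stays bounded, and this error vanishes. Extend the families by zero to a common time interval. Along a subsequence, the measures ${\rm d}t\,\Lambda_t({\rm d}y)$ converge weakly to a measure of the same form.

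The generators are uniformly bounded and converge weakly in time. The solutions of the forward equations are equi–Lipschitz, and every uniform limit solves the limiting equation, whose solution is unique. This identifies the limit partition. For identically distributed levels, the limiting family is constant up to a terminal time.

*Sufficiency.* The integrands in (7) and (8) are continuous in $y\in[0,1]$. Replacing $y$ by the nearest point of $[\varepsilon,1-\varepsilon]$ therefore changes the rates, and $g_t$ on bounded sets, by amounts that vanish uniformly as $\varepsilon\downarrow0$. So assume that every $\Lambda_t$ is carried by $[\varepsilon,1-\varepsilon]$.

Cut $[0,t_*]$ into intervals of length $h$, and let $\bar\Lambda_\ell$ be the integral of $\Lambda_t$ over the $\ell$–th interval. Give level $\ell$ drift one and jumps $s=y/(1-y)$ with intensity $y^{-2}\bar\Lambda_\ell({\rm d}y)$. A single jump has weight $y$, and two or more jumps occur with probability $O(h^2)$, with a constant that also depends on $\varepsilon$.

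Both this level and the coalescent over the $\ell$–th interval have transition matrix $\mathsf I+\mathsf G(\bar\Lambda_\ell)+O(h^2)$. The successive partitions of the chain are therefore within $O(h)$, in total variation, of those of the coalescent at the grid times. The tie probabilities of the levels are $O(h)$, and the levels are identically distributed if $\Lambda_t$ is constant. A diagonal argument completes the proof. □

### A.9 Proof of Theorem 6

We have $0\le g_t(x)\le x^2/2$ and $0\le g_t'(x)\le x$, so (8) has a unique positive solution. Since $g_t(x)/x$ is non–decreasing, the solution map over any time interval is regular.

*The inequalities.* We may assume $\bar\tau\le c\eta$. Use the chains constructed in A.8. After rescaling to $\psi_\ell(1)=1$, we have, uniformly for $1\le x\le n$,
$$\psi_\ell(x)=x-\int\{x(1-e^{-s})-1+e^{-xs}\}\,y^{-2}\bar\Lambda_\ell({\rm d}y)+O(h^2),\qquad s=\frac y{1-y}.$$
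The solution map of (8) over the same interval has this expansion with $xy-1+e^{-xy}$ in the braces.

The two expressions in braces differ by at most $8xy^2$. For $y\le1/2$ this follows from $s-y\le2y^2$ and $s^2\le4y^2$, and for $y>1/2$ the difference is at most $x+1$. By Lemma 1, the logarithms of the two compositions differ by at most $C\bar\tau+O(h)$, with $C$ absolute.

Apply Theorem 2(a), restricted to finitely many sample sizes and dyadic times. Let $h\downarrow0$ along dyadic grids, and then $\varepsilon\downarrow0$. Increasing the finite sets and using right–continuity in $t$ gives (5) and (6). Part (b) now follows as in A.7.

*Part (a).* Suppose first that $\int\Lambda_t(\{0\})\,{\rm d}t>0$. Then $g_t(x)\ge\Lambda_t(\{0\})x^2/2$, so $\Psi$ is bounded. By Jensen's inequality, $m(t)=\mathbb EN_t(n)$ satisfies $m'\le-\Lambda_t(\{0\})\,m(m-1)/2$. Hence $\sup_n\mathbb EK_n<\infty$, and the claim follows.

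Otherwise, construct the coalescent from a Poisson process on $[0,t_*]\times(0,1)$ with intensity ${\rm d}t\,y^{-2}\Lambda_t({\rm d}y)$. Each point is a level with the single weight $y$. Let $g^\varepsilon$, $\Psi^\varepsilon$ and $\bar\tau_\varepsilon$ refer to the restriction of $\Lambda_t$ to $(0,\varepsilon]$.

Condition on the finitely many points with $y>\varepsilon$. Between them the process is a coalescent with the restricted measures. Summing (6) over these intervals shows that all their logarithmic errors are at most one, with probability at least $1-C\bar\tau_\varepsilon$. Each of the large points has $K(x)/x\to1-y>0$, and hence bounded logarithmic error relative to the identity. By Lemma 1,
$$\mathbb P\Big[\sup_n|\log(K_n/\Psi^\varepsilon(n))|<\infty\Big]\ge1-C\bar\tau_\varepsilon .$$

Finally, $0\le g_t(x)-g_t^\varepsilon(x)\le x/\varepsilon$, and $g_t^\varepsilon(x)/x$ is non–decreasing. So $\log(\Psi_t^\varepsilon/\Psi_t)$ is non–negative and has time derivative at most $1/\varepsilon$. We may therefore replace $\Psi^\varepsilon$ by $\Psi$ in the last display. Since $\bar\tau_\varepsilon\to0$ as $\varepsilon\downarrow0$, the proof is complete. □

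## References

Bassetti, F., Casarin, R. & Rossini, L. (2020). Hierarchical species sampling models. *Bayesian Anal.* **15**, 809–838.

Berestycki, J., Berestycki, N. & Limic, V. (2010). The $\Lambda$–coalescent speed of coming down from infinity. *Ann. Probab.* **38**, 207–233.

Bertoin, J. (2006). *Random fragmentation and coagulation processes.* Cambridge University Press, Cambridge.

Bertoin, J. & Le Gall, J.-F. (2000). The Bolthausen–Sznitman coalescent and the genealogy of continuous–state branching processes. *Probab. Theory Related Fields* **117**, 249–266.

Bertoin, J. & Le Gall, J.-F. (2006). Stochastic flows associated to coalescent processes III: limit theorems. *Illinois J. Math.* **50**, 147–181.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration inequalities.* Oxford University Press, Oxford.

Camerlenghi, F., Lijoi, A. & Prünster, I. (2018). Bayesian nonparametric inference beyond the Gibbs–type framework. *Scand. J. Statist.* **45**, 1062–1091.

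Camerlenghi, F., Lijoi, A., Orbanz, P. & Prünster, I. (2019). Distribution theory for hierarchical processes. *Ann. Statist.* **47**, 67–92.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Prünster, I. & Ruggiero, M. (2015). Are Gibbs–type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 212–229.

Feng, S. & Paguyo, J.E. (2026). Central limit theorem for the homozygosity of the hierarchical Pitman–Yor process. arXiv:2605.12475.

Herriger, P. & Möhle, M. (2012). Conditions for exchangeable coalescents to come down from infinity. *ALEA* **9**, 637–665.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

James, L.F. (2025). Coagulation–fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668.

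Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* **17**, 373–401.

Limic, V. (2010). On the speed of coming down from infinity for $\Xi$–coalescent processes. *Electron. J. Probab.* **15**, 217–240.

Möhle, M. & Sagitov, S. (2001). A classification of coalescent processes for haploid exchangeable population models. *Ann. Probab.* **29**, 1547–1562.

Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.* **27**, 1870–1902.

Pitman, J. (2006). *Combinatorial stochastic processes.* Lecture Notes in Mathematics 1875. Springer, Berlin.

Regazzini, E., Lijoi, A. & Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

Sagitov, S. (1999). The general coalescent with asynchronous mergers of ancestral lines. *J. Appl. Probab.* **36**, 1116–1125.

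Schweinsberg, J. (2000a). A necessary and sufficient condition for the $\Lambda$–coalescent to come down from infinity. *Electron. Commun. Probab.* **5**, 1–11.

Schweinsberg, J. (2000b). Coalescents with simultaneous multiple collisions. *Electron. J. Probab.* **5**, paper 12.

Teh, Y.W. & Jordan, M.I. (2010). Hierarchical Bayesian nonparametric models with applications. In *Bayesian Nonparametrics*, pp. 158–207. Cambridge University Press, Cambridge.

Teh, Y.W., Jordan, M.I., Beal, M.J. & Blei, D.M. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* **101**, 1566–1581.

Wood, F., Gasthaus, J., Archambeau, C., James, L.F. & Teh, Y.W. (2011). The sequence memoizer. *Commun. ACM* **54**, 91–98.

Yao, N. (2026). Moderate deviations for random–indexed cluster counts in hierarchical Pitman–Yor models. arXiv:2610.05328.
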